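# Latent Classification Models for Gaussian Classes with Similar Covariances: A Threshold at Specht's Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear latent classification model can represent any $K$ non-degenerate Gaussian classes over $n$ attributes with $nK$ latent variables. We determine how far this bound can be improved when the class covariances agree up to a bounded factor $\kappa$. Let $S(\kappa)$ be Specht's ratio and let $D=\frac n2\log S(\kappa)$. We show that the worst-case number of latent variables is $\min\{nK,\,n^2e^D\}$, up to a fixed power of $1+D$ and a constant factor. For fixed $\kappa>1$ this gives a sharp exponential threshold. Order $nK$ latent variables are necessary when $K$ grows at a lower exponential rate than $S(\kappa)^{n/2}$, and $o(K)$ suffice at any higher rate. If $K\to\infty$ and $\log(2+K/n)=o(D)$, the number is $(\frac12+o(1))nK$, even if $\kappa\to1$. The lower bounds concern the joint distribution of class and attributes, and they extend to the total number of loading vectors in the non-linear model.

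**Keywords:** classification, factor analysis, latent variables, lower bounds, positive semidefinite cone

## 1. Introduction

The latent classification model (LCM) of Langseth and Nielsen (2005) places a layer of latent variables between the class and the attributes. The latent variables are independent given the class, and all classes use the same mapping to the attributes. Proposition 4 of that paper shows that $nK$ latent variables can represent $K$ Gaussian classes over $n$ attributes. The construction reserves $n$ of them for each class, and the bound is then used to delimit the search for a model.

This construction shares nothing between classes, so one would expect it to be wasteful when the covariances are alike. If they are equal, $n$ latent variables suffice for any $K$. Counting parameters suggests that order $n^2$ should suffice in general.

In this paper we find out when similarity helps. Suppose that the covariances agree up to a bounded factor $\kappa$. We prove that $O(n^2)$ latent variables suffice for every $K$ if and only if $\kappa=1+O(n^{-1/2})$. For fixed $\kappa>1$, the bound $nK$ is optimal up to a constant factor until $K$ is exponentially large, and we identify the exponent.

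The main difficulty is the lower bound, since the loading matrix may be tuned to the given classes with unlimited precision. We show that this tuning is worth only $O(n)$ bits per latent variable at a fixed relative accuracy, however close $\kappa$ is to 1.

## 2. Covariances with shared factors

Let $Y\in\{1,\dots,K\}$ be the class and $X\in\mathbb R^n$ the attributes, with $n\ge2$. A *linear LCM* with $q$ latent variables is given by class probabilities and by

$$Z\mid\{Y=j\}\sim\mathcal N(\mu_j,\Gamma_j),\qquad X\mid\{Z=z,Y=j\}\sim\mathcal N(Lz,\Theta).$$

Here $L$ is $n\times q$, and $\Gamma_j$ and $\Theta$ are diagonal and non-negative. Class $j$ has mean $L\mu_j$ and covariance $L\Gamma_jL^T+\Theta$. Zero variances are allowed, as in the original construction.

For a finite set $V\subset\mathbb R^n$ of *directions*, let $\operatorname{cone}(V)$ be the set of non-negative combinations of the matrices $vv^T$, $v\in V$. We use two observations throughout.

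- The covariances of a linear LCM lie in the cone of $q+n$ directions, namely the columns of $L$ and the coordinate vectors.
- Gaussian classes with positive definite covariances in $\operatorname{cone}(V)$ are represented by a linear LCM with $q=|V|$ and $\Theta=0$. Any means can be matched, because $V$ spans $\mathbb R^n$.

Two positive definite matrices can be diagonalized by one congruence. Pairing the classes therefore improves $nK$ to $n\lceil K/2\rceil$. Earlier work bearing on further improvements falls into three groups.

The first allows weights of either sign, as in unconstrained INDSCAL. Then $n(n+1)/2$ directions always suffice (Zellini, 1979; Rocci & ten Berge, 1994). Hence no argument that ignores signs, such as a parameter count or a tensor rank bound, can give a larger lower bound.

The second concerns subspaces. Glaudo, Kravitz, and Lowen (2025) show that $K\ge2$ generic flags have a smallest common generating set of size $\lceil nK/2\rceil$. Their lower bound argument applies to singular covariances.

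*Example 1.* Let $n$ be even, and let $\Sigma_1,\dots,\Sigma_K$ be projections onto subspaces of dimension $n/2$ that meet pairwise only in $0$. A direction used for $\Sigma_j$ must lie in its range, so $nK/2$ directions are needed. This reasoning fails for well-conditioned covariances, where every class can use every direction.

The third group treats all well-conditioned matrices at once. Motzkin and Wasow (1953) show that one finite set of directions serves all matrices with condition number at most $\kappa$, and Tropp (2015) bounds the entries of suitable integer directions. Aubrun and Szarek (2017) show that $e^{\Theta(n)}$ vertices are necessary and sufficient to approximate the set of density matrices within a constant factor. Fawzi (2018) studies the extension complexity of such approximations. These results lead one to expect exponential growth when $K$ is unlimited. They do not give the exponent, and they give no lower bound when the directions are adapted to a limited number of classes.

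## 3. The number of latent variables

We call Gaussian classes *$\kappa$-similar* if there is a positive definite $\Sigma_0$ such that their covariances satisfy

$$\Sigma_0\preceq\Sigma_j\preceq\kappa\Sigma_0\qquad(1\le j\le K).$$

Let $Q=Q(n,K,\kappa)$ be the least $q$ such that the joint distribution of any $K$ such classes is represented by a linear LCM with $q$ latent variables.

**We fix $\kappa_0\ge2$ and assume throughout that $1<\kappa\le\kappa_0$.** The letters $c$ and $C$ denote positive constants that depend only on $\kappa_0$ and may change between occurrences. Logarithms are natural, and $\|\cdot\|$ is the Euclidean or Frobenius norm.

### 3.1. The linear model

The ratio of Specht (1960) is the best upper bound on the arithmetic mean divided by the geometric mean, for numbers in $[1,\kappa]$. We denote it by $S(\kappa)$ and put

$$S(\kappa)=\frac{(\kappa-1)\,\kappa^{1/(\kappa-1)}}{e\log\kappa},\qquad D=\frac n2\log S(\kappa).$$

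As shown in Appendix A,

$$\frac{n(\kappa-1)^2}{16\kappa^2}\le D\le\frac{n(\kappa-1)^2}{16}.\tag{1}$$

Our main result is the following. All proofs are in the appendices.

**Proposition 2.** *For $0<\delta\le1$ let*

$$B(\delta)=\min\Big\{\frac{\delta\,nK}{\log(2/\delta)},\ \delta^2n^2e^{(1-\delta)D}\Big\}.$$

*For all $n\ge2$, $K\ge1$ and $1<\kappa\le\kappa_0$,*

$$c\,B(\delta)\ \le\ Q\ \le\ \lceil\delta n\rceil K+Cn^2(1+D)^5e^{(1-\delta)D}.$$

*The upper bound also holds for $\delta=0$.*

The upper bound describes a model with $\lceil\delta n\rceil$ private latent variables per class and a shared pool that depends on the classes only through $\Sigma_0$. The lower bound says that, up to the displayed factors, no model can be smaller than both of these parts.

**Corollary 3.** *Under the same assumptions:*

*(i) $c(1+D)^{-2}\min\{nK,n^2e^D\}\le Q\le C(1+D)^5\min\{nK,n^2e^D\}$.*

*(ii) If $K\le ne^{(1-\delta)D}$ with $0<\delta\le1$, then $Q\ge c\,\delta^2nK$.*

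*(iii) Fix $\kappa$, and let $n\to\infty$ with $(\log K)/n\to\rho$. Then $Q=\Theta(nK)$ if and only if $\rho<\frac12\log S(\kappa)$. If $\rho>\frac12\log S(\kappa)$, then eventually $cS(\kappa)^{n/2}\le Q\le Cn^7S(\kappa)^{n/2}$, and so $Q=o(K)$.*

Well below the threshold we also obtain the leading constant. There, pairing the classes is asymptotically optimal.

**Proposition 4.** *Along any sequence of parameters with $1<\kappa\le\kappa_0$, $K\to\infty$ and $\log(2+K/n)=o(D)$, we have $Q=(\frac12+o(1))\,nK$.*

*Example 5.* Let $K=n^3$, so that the original bound is $n^4$.

- If $\kappa=1+n^{-1/2}$, then $Q=\Theta(n^2)$.
- If $\kappa=1+4\sqrt{s\log n/n}$ with fixed $0<s\le2$, then $Q=n^{2+s+o(1)}$.
- If $\kappa=1+n^{-1/3}$, then $Q=(\frac12+o(1))n^4$.

In the last case the variance in every direction is the same for all classes up to a factor $1+o(1)$. Even so, they can require asymptotically as many latent variables as arbitrary Gaussian classes.

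### 3.2. The non-linear model and the class posterior

A *non-linear LCM* has an additional mixture variable $M$ with state space $sp(M)$, whose distribution depends on the class. Each state $m$ has its own loading matrix $L_m$, offset and diagonal noise covariance $\Theta_m$. The lower bounds carry over to the total number of loading vectors.

**Proposition 6.** *If a non-linear LCM with $q$ latent variables exactly represents Gaussian classes with positive definite covariances, then so does a linear LCM with $q\,|sp(M)|+n$ latent variables. Hence some $\kappa$-similar classes require $q\,|sp(M)|\ge Q-n$.*

It is essential that the joint distribution is to be represented. Matching only the posterior can be exponentially cheaper.

**Proposition 7.** *For any finite number of Gaussian classes with positive definite covariances, some linear LCM with $n(n+1)/2$ latent variables has the same posterior $P(Y\mid X)$.*

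## 4. Constructing the bounds

### 4.1. Choosing the shared directions

For positive definite $\Sigma$, let

$$\Delta(\Sigma)=\frac n2\log\frac{\operatorname{tr}\Sigma}{n}-\frac12\log\det\Sigma.$$

This is the Kullback–Leibler divergence from $\mathcal N(0,\Sigma)$ to the closest spherical Gaussian. In importance sampling, the exponential of the divergence governs the sample size needed for approximation (Chatterjee & Diaconis, 2018). We show that a comparable number of directions gives exact representations, simultaneously for all $\Sigma$.

**Proposition 8.** *For every $t\ge0$ there is a set of at most $Cn^2(1+t)^5e^t$ directions whose cone contains every positive definite $\Sigma$ with $\Delta(\Sigma)\le t$.*

The private directions in Proposition 2 are used to lower $\Delta$ from at most $D$ to at most $(1-\delta)D$.

### 4.2. Choosing the classes

The difficult classes have two eigenvalues and random eigenspaces. The larger eigenvalue occupies a fraction close to

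$$\alpha_*=\frac1{\log\kappa}-\frac1{\kappa-1}$$

of the spectrum.

**Proposition 9.** *There are constants $c$ and $C_0\ge1$, depending only on $\kappa_0$, with the following property. Let $0<\delta\le1$, $\delta D\ge C_0$ and $q+n\le cB(\delta)$. Let $k$ be an integer nearest to $\alpha_*n$, and let $\Sigma_j=I+(\kappa-1)P_j$, where $P_1,\dots,P_K$ are independent uniformly random orthogonal projections of rank $k$. With probability at least $1-e^{-c\delta n^2K}$, every linear LCM with $q$ latent variables satisfies*

$$\max_j\|L\Gamma_jL^T+\Theta-\Sigma_j\|>c\,\delta\sqrt D.$$

The distance from $\Sigma_j$ to its expectation is of order $\sqrt D$. For fixed $\delta$, a model that is too small therefore improves on one pooled covariance by at most a constant factor in this error.

The proof assigns a short description to every tuple of classes that a small model approximates. Rounding $L$ directly would lose a factor of order $\log(1/(\kappa-1))$ as $\kappa\to1$. We avoid this loss by sampling the weights and covering the sampled part algebraically. A concentration argument then shows that each description fits very few tuples.

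## 5. Conclusion

We have determined, up to a power of $1+D$, how many latent variables an LCM needs for Gaussian classes whose covariances agree up to a bounded factor. For fixed $\kappa$, similarity reduces the order of the bound $nK$ only when the number of classes reaches $S(\kappa)^{n/2-o(n)}$. For an unbounded but subexponential number of classes, the best possible improvement is asymptotically a factor of two.

We have not determined the correct power of $1+D$, nor whether the factor $\log(2/\delta)$ can be removed. The lower bounds are also not claimed to be uniform as $\kappa\to\infty$.

## Appendix A: Proofs

This appendix proves everything except Propositions 4 and 9, which are proved in Appendix B.

Write $\varepsilon=\kappa-1$, and for $0\le\alpha\le1$ let

$$\psi(\alpha)=\log(1+\alpha\varepsilon)-\alpha\log\kappa.$$

This function vanishes at $0$ and $1$, and $-\varepsilon^2\le\psi''\le-\varepsilon^2/\kappa^2$. Its maximum is $\psi(\alpha_*)=\log S(\kappa)$. These facts give (1).

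If numbers in $[1,\kappa]$ have mean $1+\alpha\varepsilon$, then by concavity their logarithms have mean at least $\alpha\log\kappa$. Their arithmetic mean is therefore at most $S(\kappa)$ times their geometric mean, which is Specht's inequality.

**Proof of Proposition 8:** Let $g\sim\mathcal N(0,I)$.

*Step 1: A bound for centred quadratic forms.* Let $W=\sum_ia_i(g_i^2-1)$ with $s^2=\sum_ia_i^2>0$. Then $\mathbb EW^2=2s^2$ and $\mathbb EW^4\le60s^4$. By the Hölder and Cauchy–Schwarz inequalities,

$$\frac{(\mathbb EW^2)^{3/2}}{(\mathbb EW^4)^{1/2}}\le\mathbb E|W|=2\,\mathbb EW_+\le2\sqrt{\mathbb EW^2\cdot\Pr(W>0)}.$$

Thus $\Pr(W>0)\ge1/60$, and likewise $\Pr(W<0)\ge1/60$.

Put $\pi_0=\Pr(0<W<1)$. If $\pi_0\le1/120$, then $\min\{1,W_+\}$ has variance at least $1/7200$. The Gaussian Poincaré inequality bounds this variance by

$$\mathbb E\big[\|\nabla W\|^2\,\mathbf 1\{0<W<1\}\big]\le\sqrt{48}\,s^2\sqrt{\pi_0}.$$

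In either case,

$$\Pr(0<W<1)\ge c(1+s)^{-4}.\tag{2}$$

*Step 2: Exponential tilting.* Let $H$ be symmetric, and suppose that $\operatorname{tr}(H\Sigma)>0$ for some $\Sigma$ with $\Delta(\Sigma)\le t$. We claim that

$$\Pr(g^THg>0)\ge\omega:=c(1+t)^{-4}e^{-t}.\tag{3}$$

If $\operatorname{tr}H\ge0$, the probability is at least $1/60$ by Step 1. So assume $\operatorname{tr}H<0$, and scale $\Sigma$ to have trace $n$.

The matrix $H$ has a positive eigenvalue. Hence $\operatorname{tr}[H(I-2\theta H)^{-1}]$ runs from a negative value to $+\infty$ on $0\le\theta<1/(2\lambda_{\max}(H))$. Choose a zero $\theta$ and put $\Sigma_\theta=(I-2\theta H)^{-1}$. Then $\operatorname{tr}\Sigma_\theta=n$ and $\operatorname{tr}(\Sigma_\theta^{-1}\Sigma)\le n$. The arithmetic–geometric mean inequality gives

$$\det\Sigma_\theta\ge\det\Sigma\ge e^{-2t}.$$

Let $\sigma_i$ be the eigenvalues of $\Sigma_\theta$. For $x\sim\mathcal N(0,\Sigma_\theta)$, the variable $\theta x^THx$ is distributed as $W$ with $a_i=(\sigma_i-1)/2$, because $\sum_ia_i=0$. Using $y-1-\log y\ge(y-1)^2/(2\max\{1,y\})$ and $\sigma_i\le1+2s$, we get

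$$2t\ge\sum_i(\sigma_i-1-\log\sigma_i)\ge\frac{2s^2}{1+2s}.$$

Thus $s\le2t+1$. A change of measure gives

$$\Pr(g^THg>0)=(\det\Sigma_\theta)^{1/2}\,\mathbb E\big[e^{-W}\mathbf 1\{W>0\}\big]\ge e^{-t-1}\Pr(0<W<1),$$

and (3) follows from (2).

*Step 3: Selecting the directions.* The sets $\{v:v^THv>0\}$ form a class of VC-dimension at most $n(n+1)/2$. By the epsilon-net theorem (Haussler & Welzl, 1987; Blumer et al., 1989), some set $V$ of at most $Cn^2\omega^{-1}\log(2/\omega)$ points meets every such set of Gaussian measure at least $\omega$. This size is within the stated bound.

Suppose that $\Delta(\Sigma)\le t$ and that $\Sigma$ lies outside the closed convex cone $\operatorname{cone}(V)$. Separation gives an $H$ with $\operatorname{tr}(H\Sigma)>0$ and $v^THv\le0$ for all $v\in V$. This contradicts (3) and the choice of $V$. □

**Proof of Proposition 2:** For the upper bound, a linear change of variables lets us take $\Sigma_0=I$. Put $r=\lceil\delta n\rceil$. If $r=n$, use the eigenvectors of all the classes.

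Otherwise, form $\Sigma_j'$ from $\Sigma_j$ by replacing each of its $r$ largest eigenvalues with the mean of the other $n-r$. Then $\Sigma_j-\Sigma_j'$ lies in the cone of $r$ eigenvectors. Specht's inequality for the other eigenvalues gives

$$\Delta(\Sigma_j')\le\frac{n-r}2\log S(\kappa)\le(1-\delta)D.$$

Proposition 8 now supplies one set of directions for all the $\Sigma_j'$.

For the lower bound, first let all classes share a positive definite tridiagonal covariance $\Sigma$ with non-zero entries next to the diagonal. For every diagonal $\Theta$, the matrix $\Sigma-\Theta$ has a non-singular triangular submatrix of order $n-1$. Hence $Q\ge n-1$, and so $Q+n\le3Q$. There are now three cases.

- If $\delta D\ge C_0$, Proposition 9 gives $3Q\ge Q+n>cB(\delta)$.
- If $\delta D<C_0<D$, apply the first case to $\delta_0=C_0/D$ and use $B(\delta)\le e^{C_0}B(\delta_0)$.
- If $D\le C_0$, count parameters. The tuples with $I\prec\Sigma_j\prec\kappa I$ form an open set of dimension $Kn(n+1)/2$. This set lies in the image of a polynomial map in at most $(Q+n)(n+K)$ variables. Thus $3Q\ge\frac14\min\{nK,n^2\}\ge cB(\delta)$. □

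**Proof of Corollary 3:** Since $\log(2/\delta)\le1/\delta$, we have $B(\delta)\ge\delta^2\min\{nK,n^2e^{(1-\delta)D}\}$. This gives (ii), and with $\delta=1/(1+D)$ it gives the lower bound in (i). The upper bound in (i) combines $Q\le nK$ with the case $\delta=0$.

In (iii), part (ii) covers $\rho<\frac12\log S(\kappa)$ and part (i) covers $\rho>\frac12\log S(\kappa)$. At equality, Proposition 2 gives $\limsup Q/(nK)\le\delta$ for every $\delta>0$. □

**Proof of Proposition 6:** Each class distribution has a density, so its mixture components of positive weight are non-degenerate. Finite mixtures of such Gaussians are identifiable (Yakowitz & Spragins, 1968), so each of these components equals the class distribution. Thus $\Sigma_j=L_m\Gamma_jL_m^T+\Theta_m$ for some $m$. As directions, take the columns of all the $L_m$ and the coordinate vectors. □

**Proof of Proposition 7:** Let $V$ consist of the vectors $e_i$ and $e_i+e_l$ for $i<l$. Their outer products form a basis of the symmetric matrices. The sum $A$ of these outer products is therefore interior to $\operatorname{cone}(V)$, and it is positive definite.

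Multiply the joint density by $\exp(-t\,x^TA^{-1}x/2)$ and renormalize. The posterior is unchanged. The classes remain Gaussian, with new priors and means and with covariances $(\Sigma_j^{-1}+tA^{-1})^{-1}$. After multiplication by $t$, these matrices tend to $A$ as $t\to\infty$. For large $t$ they therefore all lie in $\operatorname{cone}(V)$. □

## Appendix B: The lower bounds

We use four known facts.

**(F1) Sign patterns** (Warren, 1968). If $\ell\ge m$, then $\ell$ real polynomials of degree at most 2 in $m$ variables take at most $(8e\ell/m)^m$ sign patterns in $\{-,+\}^\ell$.

**(F2) Random projections** (Dasgupta & Gupta, 2003, Lemma 2.2). Let $P$ be a uniformly random orthogonal projection of rank $\alpha n$, with $0<\alpha<1$, and let $v$ be a unit vector. For $0\le x<1-\alpha$,

$$\Pr(v^TPv\ge\alpha+x)\le e^{-n\varphi(x)/2},\qquad\varphi(x)=\alpha\log\frac\alpha{\alpha+x}+(1-\alpha)\log\frac{1-\alpha}{1-\alpha-x}.$$

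**(F3) Concentration** (Meckes, 2019, Theorem 5.17). Let $n\ge3$, and let $f$ be 1-Lipschitz on $SO(n)^K$ for the metric $(\sum_j\|U_j-U_j'\|^2)^{1/2}$. Under Haar measure, $\Pr(f\ge\mathbb Ef+s)\le e^{-cns^2}$ with an absolute constant $c$.

For a fixed projection $P$, the map $U\mapsto UPU^T$ is 2-Lipschitz, so the same bound holds for tuples of independent random projections. Apply it to the distance from a closed set $\mathcal A$ and to the negative of this distance. If $\mathcal A$ has probability at least $e^{-J}$, the squared mean of the distance is at most $CJ/n$ and its variance is at most $C/n$. Hence

$$\mathbb E\operatorname{dist}^2(\cdot,\mathcal A)\le C(J+1)/n.\tag{4}$$

**(F4) Maurey's sampling method** (Pisier, 1981). Let $\tilde w$ be the empirical distribution of $N$ independent draws from a probability vector $w\in\mathbb R^p$. For vectors $y_i$ in a Euclidean space,

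$$\mathbb E\Big\|\sum_i(\tilde w_i-w_i)y_i\Big\|^2\le\frac{\max_i\|y_i\|^2}N.$$

The number of non-negative vectors in $(\frac1N\mathbb Z)^p$ with sum at most 1 is $\binom{p+N}N\le(e(1+p/N))^N$.

We also need a covering bound that does not depend on the ambient dimension. Its proof combines (F1) with the random separation argument of Dudley (1978).

**Lemma 10.** *Let $F$ map $\mathbb R^m$ to a Euclidean space, with coordinates that are polynomials of degree at most 2. For $0<\eta\le1$, the part of its image inside a ball of radius $\varrho$ can be covered by $(C\eta^{-1}\log(2/\eta))^m$ balls of radius $\eta\varrho$.*

**Proof:** Centre the ball at 0. Let $x_1,\dots,x_h$ be points of the image in the ball, with pairwise distances at least $\eta\varrho$. It suffices to bound $h$.

Any two of the lifted vectors $(x_i,\varrho)$ have norms at most $\sqrt2\varrho$ and span a parallelogram of area at least $\eta\varrho^2$. Their angle is therefore at least $\eta/2$, and a random hyperplane through 0 separates them with probability at least $\eta/(2\pi)$.

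By a union bound, some $\ell=m+\lceil4\pi\eta^{-1}\log h\rceil$ hyperplanes separate all pairs and contain none of the vectors. With $z=(\log h)/m$, fact (F1) gives $e^z\le C(1+z)/\eta$. Since $1+z\le2e^{z/2}$, this implies $z\le C\log(2/\eta)$. Substituting back gives $e^z\le C\eta^{-1}\log(2/\eta)$. □

**Proof of Proposition 9:** We will choose a small constant $\lambda\in(0,1)$, and then a large $C_0$. The constants in Steps 1–4 depend on neither choice.

By (1), taking $C_0$ large makes $n$ large. The number $\alpha_*$ is continuous in $\kappa$, lies in $(0,1)$, and tends to $1/2$ as $\kappa\to1$. We may therefore assume that $\alpha=k/n\in[c,1-c]$. Put

$$a=1+\alpha\varepsilon,\qquad b=\frac{\varepsilon\alpha(1-\alpha)}a,\qquad H(P)=P-\alpha I,$$

$$R(P)=\frac{I+\varepsilon P}{na}=\frac In+\frac{\varepsilon H(P)}{na}.$$

Thus $R(P)$ is the class covariance scaled to trace 1. We have $c\varepsilon\le b\le\varepsilon$, $\|H(P)\|^2=n\alpha(1-\alpha)$ and $\mathbb EH(P)=0$. For any two projections of rank $k$,

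$$\langle H(P'),R(P)\rangle=b-\frac\varepsilon{2na}\|P-P'\|^2.\tag{5}$$

*Step 1: One fixed direction.* We have $\alpha+b=\alpha\kappa/a$ and $1-\alpha-b=(1-\alpha)/a\ge c$. Substituting in (F2) and using $|\alpha-\alpha_*|\le1/(2n)$ gives

$$\varphi(b)=\psi(\alpha)\ge\log S(\kappa)-\frac{\varepsilon^2}{8n^2}.$$

The derivative $\varphi'(x)=x/((\alpha+x)(1-\alpha-x))$ is at least $4x$ everywhere, and at most $Cx$ on $[0,b]$. By (1), there is thus a constant $c_1\in(0,\frac12]$ such that $\tau=(1-c_1\delta)b$ satisfies

$$\frac n2\varphi(\tau)\ge(1-\delta)D-C.$$

Integrating (F2) over $x\ge\tau$, we obtain for every unit vector $v$

$$\mathbb E\big(v^TH(P)v-\tau\big)_+\le\frac{e^{-n\varphi(\tau)/2}}{2n\tau}\le\frac{Ce^{-(1-\delta)D}}{n\varepsilon}.\tag{6}$$

*Step 2: Describing the tuples that can be approximated.* Let $p=q+n$, assume $p\le\lambda^2B(\delta)$, and set

$$N=\Big\lfloor\frac{\lambda\delta n}{\varepsilon^2}\Big\rfloor,\qquad\eta=\lambda^2\delta^2,\qquad\zeta=\frac{\lambda\delta\varepsilon}{\sqrt n}.$$

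By (1), $\delta n/\varepsilon^2\ge16C_0/\kappa_0^4$. For large $C_0$ we therefore have $N\ge1$ and $N\ge\lambda\delta n/(2\varepsilon^2)$. It follows that

$$\zeta\le\frac\varepsilon{\sqrt n}\le\frac1{\sqrt N},\qquad\frac\eta{\sqrt N}\le\sqrt2\,\zeta,\qquad\frac pN\le2\lambda\delta n\varepsilon^2e^{(1-\delta)D}.\tag{7}$$

Let $\mathcal E$ be the compact set of tuples $(P_1,\dots,P_K)$ for which there are unit vectors $v_1,\dots,v_p$ and probability vectors $w_j=(w_{ij})_i$ with

$$\Big\|R(P_j)-\sum_iw_{ij}X_i\Big\|\le\zeta\quad\text{for all }j,\qquad\text{where }X_i=v_iv_i^T.$$

We will show that $\Pr(\mathcal E)<e^{-\lambda\delta n^2K}$.

Fix an $\eta$-net of the unit sphere with at most $(3/\eta)^n$ points. Given a tuple in $\mathcal E$, choose net points $\hat v_i$ within $\eta$ of $v_i$, and put $\hat X_i=\hat v_i\hat v_i^T$. Then $\|X_i-\hat X_i\|\le2\eta$.

For each $j$, sample $\tilde w_j$ from $w_j$ as in (F4), and define

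$$T_j=\sum_i\tilde w_{ij}X_i,\qquad E_j=\sum_i(w_{ij}-\tilde w_{ij})(X_i-\hat X_i).$$

By Markov's inequality, each of the bounds

$$\Big\|T_j-\sum_iw_{ij}X_i\Big\|\le\frac2{\sqrt N},\qquad\|E_j\|\le\frac{4\eta}{\sqrt N}$$

fails with probability at most $1/4$. We fix a $\tilde w_j$ that satisfies both.

Also put $w_{ij}^-=\lfloor Nw_{ij}\rfloor/N$ and $u_{ij}=w_{ij}-w_{ij}^-$, so that

$$0\le u_{ij}\le\frac1N,\qquad\sum_iu_{ij}\le1.\tag{8}$$

We then have the identity

$$\sum_iw_{ij}X_i=T_j+\sum_i(w_{ij}^--\tilde w_{ij})\hat X_i+\sum_iu_{ij}\hat X_i+E_j.\tag{9}$$

By (7), $\|T_j-I/n\|\le2/\sqrt N+\zeta+\varepsilon/\sqrt n\le4/\sqrt N$. For fixed $\tilde w$, the tuple $(T_j)_j$ is a quadratic function of the $pn$ coordinates of the $v_i$. Apply Lemma 10 with $\varrho=4\sqrt{K/N}$. It provides a list, depending only on $\tilde w$, that contains a tuple $(\hat T_j)_j$ within $\eta\varrho$ of $(T_j)_j$.

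We call $(\hat v,w^-,\tilde w,\hat T)$ the *description*. It determines the matrices $\hat X_i$ and

$$G_j=\hat T_j+\sum_i(w_{ij}^--\tilde w_{ij})\hat X_i.$$

By (9), and since $\zeta+8\eta/\sqrt N\le13\zeta$,

$$\Big(\sum_j\Big\|R(P_j)-G_j-\sum_iu_{ij}\hat X_i\Big\|^2\Big)^{1/2}\le13\,\zeta\sqrt K.\tag{10}$$

The *cell* of a description is the set of all tuples that satisfy (10) for some $u$ obeying (8). The cells are closed, and they cover $\mathcal E$.

*Step 3: Counting descriptions.* The logarithm of their number is at most

$$2KN\log\big(e(1+p/N)\big)+Cpn\log(2/\eta).$$

By (1), (7) and $D\ge1$, the first logarithm is at most $CD$. Also $1\le ND\le\lambda\delta n^2$. The first term is therefore at most $C\lambda\delta n^2K$. For the second term, $p\le\lambda^2\delta nK/\log(2/\delta)$ gives

$$pn\log(2/\eta)\le C\lambda^2\log(2/\lambda)\,\delta n^2K\le C\lambda\delta n^2K.$$

Suppose that $\Pr(\mathcal E)\ge e^{-\lambda\delta n^2K}$. Then some cell $\mathcal A$ has probability at least $e^{-C\lambda\delta n^2K}$. By (4), a uniformly random tuple $P'$ satisfies

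$$\mathbb E\operatorname{dist}^2(P',\mathcal A)\le C\lambda\delta nK.\tag{11}$$

*Step 4: No cell is that large.* The cell $\mathcal A$ is now fixed, and so are $G_j$ and $\hat v_i$. Given $P'$, let $P$ be a nearest point of $\mathcal A$, with weights $u$ as in (10). Write $H_j'=H(P_j')$ and $\xi_{ij}=\hat v_i^TH_j'\hat v_i$. By (8),

$$\sum_iu_{ij}\xi_{ij}\le\tau+\frac1N\sum_i(\xi_{ij}-\tau)_+.$$

Sum (5) over $j$, and use (10) with the Cauchy–Schwarz inequality and $\sum_j\|H_j'\|^2\le nK$. This gives

$$Kb-\frac\varepsilon{2na}\operatorname{dist}^2(P',\mathcal A)\le\sum_j\langle H_j',G_j\rangle+K\tau+\frac1N\sum_{i,j}(\xi_{ij}-\tau)_++13K\zeta\sqrt n.$$

Neither $P$ nor $u$ appears in this inequality, so we may take expectations over $P'$. The first sum has mean zero. Dividing by $K$ and using (6), (7) and (11), we find

$$b-\tau\le C\lambda\delta\varepsilon.$$

But $b-\tau=c_1\delta b\ge c\delta\varepsilon$. For small $\lambda$ this is a contradiction, so $\Pr(\mathcal E)<e^{-\lambda\delta n^2K}$.

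*Step 5: Returning to the model.* Suppose that an LCM has covariances $\tilde\Sigma_j$ with $\|\tilde\Sigma_j-\Sigma_j\|\le\gamma\le\sqrt n/2$ for all $j$. The traces differ by at most $\gamma\sqrt n$, so $\operatorname{tr}\tilde\Sigma_j\ge n/2$ and

$$\Big\|\frac{\tilde\Sigma_j}{\operatorname{tr}\tilde\Sigma_j}-R(P_j)\Big\|\le\frac{2(1+\kappa)\gamma}n.$$

Take $\gamma=c\delta\sqrt D$, with $c$ small in terms of $\lambda$ and $\kappa_0$. By (1), $\gamma\le\sqrt n/2$ and the right-hand side is at most $\zeta$. The normalized covariances are convex combinations of $p$ common matrices $v_iv_i^T$ with unit $v_i$. The tuple $(P_j)_j$ therefore lies in $\mathcal E$, which proves the claim. □

**Proof of Proposition 4:** The upper bound is $Q\le n\lceil K/2\rceil$. For the lower bound, note that the assumptions force $D\to\infty$ and $n\to\infty$. Put

$$\varepsilon'=\min\{\varepsilon,1\},\qquad d=\frac{n(n+1)}2-1,\qquad p=Q+n\le2nK.$$

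By (1), $D$ is comparable to $n\varepsilon'^2$.

Let $\mathcal U$ be the set of matrices $I/n+A$, where $A$ is symmetric with trace zero and operator norm at most $\varepsilon'/(3n)$. All tuples in $\mathcal U^K$ are $\kappa$-similar, since $(1+\varepsilon'/3)/(1-\varepsilon'/3)\le1+\varepsilon'$.

A standard Gaussian element of the space of symmetric trace-zero matrices has expected operator norm $O(\sqrt n)$ and expected Frobenius norm $\Theta(n)$. A uniform point in the unit ball of this space thus has expected operator norm $O(n^{-1/2})$. By Markov's inequality, $\mathcal U$ contains at least half of a $d$-dimensional ball of radius $c\varepsilon'/\sqrt n$. Therefore

$$\operatorname{vol}(\mathcal U^K)\ge\big(c\varepsilon'/\sqrt{nd}\big)^{dK}.$$

Fix $0<\eta<1$ and put $\varrho=\varepsilon'\sqrt{K/n}$. A ball of radius $3\eta\varrho$ in dimension $dK$ has volume at most $(C\eta\varepsilon'/\sqrt{nd})^{dK}$. At least $(c/\eta)^{dK}$ such balls are needed to cover $\mathcal U^K$.

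On the other hand, every tuple in $\mathcal U^K$ consists of convex combinations of $p$ common matrices $v_iv_i^T$ with unit $v_i$. Apply (F4) with $N=\lceil n/(\eta\varepsilon')^2\rceil$. This gives a tuple $(T_j)_j$ within $\eta\varrho$ of the given one, with weights in $\frac1N\mathbb Z$. It lies within $2\varrho$ of $(I/n,\dots,I/n)$. Applying Lemma 10 with radius $2\varrho$ for each choice of weights yields a cover of $\mathcal U^K$ by balls of radius $3\eta\varrho$. Hence

$$dK\log\frac c\eta\le KN\log\big(e(1+p/N)\big)+pn\log\Big(\frac C\eta\log\frac2\eta\Big).$$

Here $N\le Cn^2/(\eta^2D)$ and $p/N\le CDK/n$. For fixed $\eta$, the assumption $\log(2+K/n)=o(D)$ makes the first term on the right $o(n^2K)$. It follows that

$$\liminf\frac{2p}{nK}\ge\frac{\log(c/\eta)}{\log\big(C\eta^{-1}\log(2/\eta)\big)}.$$

The right-hand side tends to 1 as $\eta\to0$. Finally, $Q=p-n$, and $n=o(nK)$ because $K\to\infty$. □
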